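\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\newtheorem{rem}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\FP}{\mathsf{FP}}
\newcommand{\PPAD}{\mathsf{PPAD}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\NN}{\textnormal{\textsc{Noisy-Nash}}}
\newcommand{\PF}{\textnormal{\textsc{Perfect}}}

\title{Perfect Equilibrium Computation When Trembles Can Go Unnoticed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equilibrium computation in explicitly given two-player game trees whose players tremble, that is, occasionally execute a uniformly random unintended action. Selten's perturbed game and its limit, the Extensive-Form Perfect Equilibrium, are known to cost no more than a Nash equilibrium: they are $\PPAD$-complete in general-sum games and in $\FP$ in zero-sum games. This rests on two tacit assumptions: a player always notices her own trembles, and their rate depends on nothing hidden from her. We determine the complexity without these assumptions, both for exact equilibria at fixed rates in $(0,1/2)$ and for their limits as the rates vanish, with equilibria represented by realization weights. If trembles are never noticed, or are always noticed but have one of two rates depending on the hidden node, the problems are $\PPAD^{\NP}$-complete in general-sum games and $\FP^{\NP}$-complete in zero-sum games. If each tremble is noticed with a fixed probability strictly between $0$ and $1$, they are $\PSPACE$-complete, even with a single player. Nevertheless, for arbitrary node-dependent rates of at most $1/2$ and arbitrary detection probabilities, a $\delta$-Nash equilibrium of a noisy zero-sum game with payoffs in $[-1,1]$ can be found in time polynomial in the input size and $1/\delta$.
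\end{abstract}

\section{Introduction}

Artificial agents often obtain their strategies by computing equilibria, and two-player game trees with perfect recall are the best understood sequential setting for doing so. The sequence form turns the search for a Nash equilibrium into a linear complementarity problem of the size of the tree~\cite{kms}. The problem is $\PPAD$-complete in general-sum games~\cite{cdt}, and linear programming solves it in zero-sum games.

A Nash equilibrium may respond badly to mistakes. Selten's remedy is to let every move tremble with a small probability and then send that probability to zero, which gives an Extensive-Form Perfect Equilibrium (EFPE)~\cite{selten}. Farina and Gatti~\cite{fg} showed that this perturbation is a linear constraint on the sequence form, so that the perturbed game and its limit have the same complexity as a Nash equilibrium. They also proposed the perturbed game as a model of execution uncertainty in physical agents, and left its extension to future work. The same complexity bounds are known for quasi-perfect~\cite{ms}, quasi-proper~\cite{hl} and normal-form proper equilibria~\cite{proper}, and extensive-form proper equilibria of zero-sum games can be found in polynomial time~\cite{ganzfried}. All this suggests that trembles are computationally free.

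Selten's model, however, makes two assumptions that physical agents need not satisfy. After a tremble, the player finds herself at the information set that follows the executed action, so she always \emph{notices} the tremble. Moreover, the rate of trembling is the same at all nodes of an information set. A robot whose wheel slips may not detect the slip, and the chance of slipping may depend on ground that it cannot see.

We show that each assumption is essential, and we identify the exact cost of dropping it. The table below holds both for exact equilibria at fixed rational rates in $(0,1/2)$ and for their limits as the rates vanish in fixed proportion. Entries marked ($*$) are proved in this paper.

\begin{center}
\begin{tabular}{|l|l|l|}\hline
Trembles & General-sum & Zero-sum\\\hline\hline
One rate, always noticed~\cite{fg} & $\PPAD$-complete & $\FP$\\\hline
One rate, never noticed & $\PPAD^{\NP}$-complete ($*$) & $\FP^{\NP}$-complete ($*$)\\\hline
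One rate, noticed with probability in $(0,1)$ & $\PSPACE$-complete ($*$) & $\PSPACE$-complete ($*$)\\\hline
Two rates, always noticed & $\PPAD^{\NP}$-complete ($*$) & $\FP^{\NP}$-complete ($*$)\\\hline
\end{tabular}
\end{center}

In every row the input is an explicit tree, the players forget nothing, and the game without trembles is an ordinary game of perfect recall. Thus a perfect equilibrium of a zero-sum game takes polynomial time when all trembles are noticed, and is $\PSPACE$-hard when $99\%$ of them are. We complement the table with an algorithm. For all rates of at most $1/2$ and all detection probabilities, the noisy game is within $\delta$ of an ordinary game of size polynomial in the input and $1/\delta$. This gives a fully polynomial approximation scheme for noisy zero-sum games.

The closest earlier results concern other models. The pattern ``polynomial, $\NP$, $\PSPACE$'' is the one that Papadimitriou and Tsitsiklis~\cite{pt} found for fully observed, unobserved and partially observed Markov decision processes. Their $\PSPACE$-hardness persists when the hidden part of the state never changes~\cite{certified}. These results use state graphs in which exponentially many histories merge; on an explicit tree the same problems are polynomial. Explicit trees become $\NP$-hard when players forget~\cite{km}, and the mixed value of timeable zero-sum games with imperfect recall is $\mathsf{P}^{\NP}$-complete~\cite{zfs,carminati}. We borrow from these works the idea of letting chance select a clause in secret, and the use of the ellipsoid method with a best-response oracle. The new difficulty is that the trembles alone must create the hardness, and in the limit problem they must do so with payoffs that do not depend on their rate.

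\section{Preliminaries}

A game $\Gamma$ is a tree with $N$ nodes and leaf set $Z$, played by two players and chance. Player $i$ receives $u_i(z)$ at leaf $z$, and $c(z)$ is the product of the chance probabilities on the path to $z$. All numbers are rational and written in binary.

We need to separate what a player sees from what she knows about her own moves. The decision nodes of player $i$ are partitioned into \emph{views}. The nodes of a view have the same actions (at least two) and are preceded by the same sequence of views of player $i$. A view may or may not reveal her earlier actions. Without trembles she knows these actions anyway, so the information sets of $\Gamma$ are the views split according to her earlier actions. Hence $\Gamma$ has perfect recall. Every game of perfect recall has this form, with its information sets as views.

\begin{defn}[Noisy game]
Give each decision node $v$ a \emph{rate} $\eps_v\in[0,1/2]$ and a \emph{detection probability} $\theta_v\in[0,1]$. At a node with $k$ actions, the player chooses an \emph{intention} $a$. Then action $b$ is executed, and she privately receives \emph{feedback} $o$, with probability
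\[
K_v(b,o\mid a)=\begin{cases}
1-\eps_v & b=a,\ o=\bot,\\
(1-\theta_v)\,\eps_v/(k-1) & b\ne a,\ o=\bot,\\
\theta_v\,\eps_v/(k-1) & b\ne a,\ o=b,
\end{cases}
\]
and zero in all other cases. Her \emph{record} is the sequence of her past triples (view, intention, feedback). A pure strategy maps a record and a current view to an intention.
\end{defn}

The noisy game has perfect recall, but it can have exponentially many records. Its strategies still have a short summary. Let $y$ be a node, and let $\sigma$ be a record of player $i$ whose views are those that precede $y$. The \emph{likelihood} of $\sigma$ at $y$ is
\[
\lambda_i(y,\sigma)=\prod_v K_v(b_v,o_v\mid a_v).
\]
Here $v$ ranges over her nodes before $y$, $b_v$ is the action leading toward $y$, and $a_v,o_v$ are read from $\sigma$. A record is \emph{consistent} with a pure strategy $s$ if $s$ prescribes each of its intentions. The \emph{realization vector} $r_i^s\in[0,1]^Z$ is
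\[
r_i^s(z)=\sum_{\sigma\text{ consistent with }s}\lambda_i(z,\sigma).
\]
Mixed strategies give the points of the polytope $\mathcal R_i=\operatorname{conv}\{r_i^s\}$. The expected payoffs are
\[
u_i(r_1,r_2)=\sum_{z\in Z} c(z)\,u_i(z)\,r_1(z)\,r_2(z).
\]

\begin{defn}
In the problem \NN{} we are given $\Gamma$, $(\eps_v)$ and $(\theta_v)$, and we must output the realization vectors $(r_1,r_2)$ of a Nash equilibrium of the noisy game. In the problem \PF{} the rates are $\eps_v=\kappa_v\eps$ for given rationals $\kappa_v>0$, and we must output a limit point of such pairs as $\eps\downarrow0$.
\end{defn}

At $\eps=0$, $r_i(z)$ is the usual realization weight of the sequence leading to $z$. By continuity, a solution of \PF{} is therefore a Nash equilibrium of $\Gamma$ in sequence form. If $\theta_v=\kappa_v=1$ everywhere, $\mathcal R_i$ consists of the realization plans that give each action conditional probability at least $\eps/(k-1)$. This is Selten's perturbed game, and \PF{} is then the EFPE problem of~\cite{fg}. We drop the subscript $v$ when a parameter is the same at all nodes.

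\begin{exam}
A single player chooses one of two doors and sees which one she has passed. Behind the first she makes one binary move, where the wrong action costs $3/4$. Behind the second, chance secretly draws a uniform bit $b$, and she makes up to two binary moves, seeing only the move number. She pays $1$ if $b$ is executed twice. The game ends at no cost as soon as the other action is executed.

Without trembles both doors are free. With trembles the first costs $3\eps/4$. Behind the second it is optimal to intend $0$ and then $1$, except that after a noticed tremble she intends $0$ again. This costs $(1-\theta/2)\eps+O(\eps^2)$. So the perfect equilibrium takes the first door if $\theta<1/2$ and the second if $\theta>1/2$.
\end{exam}

The class $\PPAD^{\NP}$ consists of the search problems that reduce in polynomial time to \textsc{End-of-Line}~\cite{papa} with circuits that may contain SAT gates. A search problem is $\FP^{\NP}$-complete if some solution can be found in polynomial time with an $\NP$ oracle, and every $\FP^{\NP}$ function can be evaluated in polynomial time from any solution of one instance. We use ``$\PSPACE$-complete'' in the same sense.

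\section{Noisy Games and Realization Polytopes}

We first prove the upper bounds. They rest on the fact that $\mathcal R_i$ has dimension at most $N$, however many records there are.

\begin{lem}\label{lem:oracle}
(a) The vectors $r_i^s$ have a common denominator of polynomial bit length. If $\eps_v=\kappa_v\eps$, their entries are polynomials in $\eps$ of degree at most $N$, whose coefficients have a common denominator and polynomial bit length.

(b) Given $g\in\mathbb Q^Z$, a vector $r_i^s$ maximizing $g^\top r_i^s$ can be found in polynomial space. If every $\theta_v\in\{0,1\}$, it can be found in $\FP^{\NP}$.
\end{lem}
\begin{proof}
(a) Take a common denominator for the coefficients of each $K_v$, and multiply these over all $v$. For fixed $a$ and $b$, the absolute values of the coefficients of $K_v(b,o\mid a)$, summed over $o$, total at most $1+\kappa_v$. By induction along the path, those of $r_i^s(z)$ total at most $\prod_v(1+\kappa_v)$.

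(b) The optimum is $\mathrm{val}(\varnothing)$, where
\[
\mathrm{val}(\sigma)=\sum_z g(z)\lambda_i(z,\sigma)+\sum_h\max_a\sum_o \mathrm{val}\bigl(\sigma\,(h,a,o)\bigr).
\]
Here $z$ and $h$ range over the leaves and views preceded by exactly the views of $\sigma$. The recursion has depth at most $N$. A depth-first evaluation, which also accumulates the optimal vector, takes polynomial space.

If every $\theta_v\in\{0,1\}$, the feedback is determined by the node, the intention and the executed action. An assignment of an intention to each node of player $i$ then induces one record at each node. It comes from a pure strategy exactly when nodes with the same view and the same induced record receive the same intention. Hence the set of vectors $r_i^s$ is in $\NP$, and binary search finds an optimal one.
\end{proof}

We use the following facts from~\cite[Theorems 4.3.13, 6.4.9, 6.5.11]{gls}. For a polytope whose vertices or defining inequalities have polynomial bit length, linear optimization and separation are polynomial-time equivalent. Either lets us find a vertex, write a point as a convex combination of affinely independent vertices, and minimize a convex quadratic to exponential accuracy. The Euclidean projection of a rational point onto such a polytope is its projection onto the affine hull of a face. It thus has polynomial bit length, and continued fractions recover it exactly.

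\begin{thm}\label{thm:upper}
\NN{} and \PF{} can be solved in polynomial space. If every $\theta_v\in\{0,1\}$, both are in $\PPAD^{\NP}$, and in $\FP^{\NP}$ for zero-sum games.
\end{thm}
\begin{proof}
Let $\mathcal O$ be the oracle, $\PSPACE$ or $\NP$, given by Lemma~\ref{lem:oracle}. We reduce to \textsc{End-of-Line} with $\mathcal O$-gates, which exhaustive search solves in polynomial space. We may use $\mathcal O$ to post-process its solution. Indeed, we can append to every vertex other than the source the result of post-processing it, and make all wrongly labeled vertices isolated.

\textbf{General-sum games.} Let $U=\max_{i,z}|u_i(z)|$, let $g_i(r_{-i})(z)=c(z)u_i(z)r_{-i}(z)$, and let $\Pi_i$ be the projection onto $\mathcal R_i$. The map
\[
F(r_1,r_2)=\bigl(\Pi_1(r_1+g_1(r_2)),\ \Pi_2(r_2+g_2(r_1))\bigr)
\]
sends the unit cube to itself, is $(1+U)$-Lipschitz, and is computable in polynomial time with $\mathcal O$. Finding $r$ with $\|F(r)-r\|_\infty\le\eta$, for $\eta$ given in binary, reduces to \textsc{End-of-Line} by a reduction that calls $F$ as a subroutine~\cite[Proposition 2.2]{ey}.

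Put $r'=F(r)$. Write $r_i'$ as a convex combination, with positive weights, of a set $S_i$ of at most $N+1$ vertices. By the optimality condition of the projection, $r_i'$ maximizes the linear function with coefficients $g_i(r_{-i})+r_i-r_i'$ over $\mathcal R_i$. Hence so does every point of $S_i$. These coefficients are within $(1+U)\eta$ of $g_i(r'_{-i})$, so every point of $S_i$ is an $N(1+U)\eta$-best response to $r'_{-i}$.

Now minimize $t$ over distributions $\mu_i$ on $S_i$, identified with their means, subject to
\begin{equation}\label{eq:lp}
g_i(\mu_{-i})^\top(r_i^s-\hat r)\le t\qquad\text{for all }i,\text{ all pure }s,\text{ all }\hat r\in S_i.
\end{equation}
This program has at most $2N+3$ variables, and the bit length of each constraint is bounded independently of $\eta$. Its optimum is therefore $0$ or at least $2^{-\mathrm{poly}}$. For a suitable exponentially small $\eta$ it is $0$, and an optimal solution is an exact equilibrium. Lemma~\ref{lem:oracle} supplies the separation oracle needed to find one.

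\textbf{Zero-sum games.} Maximize $t\ge -U$ subject to $r_1\in\mathcal R_1$ and $t\le u_1(r_1,r_2^s)$ for all $s$, and do the same for player~2. Lemma~\ref{lem:oracle} gives separation for these constraints, so this takes polynomial time with $\mathcal O$.

\textbf{The limit.} We adapt the negligible perturbation of~\cite{fg,ms} to exponentially many constraints. Regard the vectors in~\eqref{eq:lp} as polynomials in $\eps$ and set $t=0$. Let $P(\eps)$ be the resulting polytope of pairs $(\mu_1,\mu_2)$; each of its points is an equilibrium at $\eps$. Clear denominators. By Lemma~\ref{lem:oracle}(a), we can compute $C=2^{\mathrm{poly}}$ such that, for any choice of $S_1,S_2$, every minor of the augmented constraint matrix has integer coefficients bounded by $C$. We also take $C\ge\prod_v(1+\kappa_v)$, and set $\eps^*=1/(20C^4)$. On $(0,\eps^*]$, a nonzero minor equals $\alpha\eps^j(1+e)$, where $\alpha\eps^j$ is its lowest term and $|e|\le2C\eps$. So its sign is constant.

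Solve \NN{} at $\eps^*$, decompose the solution into sets $S_1,S_2$, and find a vertex $\mu(\eps^*)$ of $P(\eps^*)$. A square subsystem of tight constraints defines this vertex, and it defines a point $\mu(\eps)$ for every smaller $\eps$. The coordinates and all slacks of $\mu(\eps)$ are ratios of minors, up to sign. Hence $\mu(\eps)\in P(\eps)$ on $(0,\eps^*]$.

Since $\mu(\eps)$ is bounded, each coordinate tends to a rational with denominator at most $C$. At $\eps^*$ it is within $8C^2\eps^*<1/(2C^2)$ of that limit, so continued fractions recover $\mu(0)$. Finally, each $r_i^s(0)$ is a $0/1$ vector and is obtained by rounding $r_i^s(\eps^*)$. Averaging these vectors with the weights $\mu(0)$ solves \PF.
\end{proof}

\section{String Games}

Before turning to the lower bounds, we introduce an intermediate problem that involves neither trees nor trembles.

\begin{defn}
In a \emph{string game}, player~1 picks $x\in[0,1]^m$ and player~2 picks a distribution over strings $w\in\{0,1\}^n$. Player $i$ receives the expectation of
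\[
F_i(x,w)=\sum_j f_{ij}(x_{v_j},w_{S_j}).
\]
Each term depends affinely on one coordinate $x_{v_j}$, and on a set $S_j$ of four bits. It is given as a table on $\{0,1\}\times\{0,1\}^4$. A \emph{solution} is the vector $x$ of an equilibrium.
\end{defn}

Terms with fewer arguments are padded, and we assume that every coordinate of $x$ occurs in some term.

\begin{lem}\label{lem:string}
Solving string games is $\PPAD^{\NP}$-hard. Solving zero-sum string games is $\FP^{\NP}$-hard.
\end{lem}
\begin{proof}
\textbf{General-sum games.} Let a circuit color the grid $\{0,\dots,2^d-1\}^2$ with colors $0,1,2$. The left column has color $1$, the rest of the bottom row has color $2$, and the rest of the boundary has color $0$. Finding a unit square with all three colors is $\PPAD$-hard~\cite{cd}. That reduction calls the \textsc{End-of-Line} circuits only as subroutines, so with SAT gates the problem is $\PPAD^{\NP}$-hard.

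We attach to each coordinate $v$ a \emph{test} $T_v(x)=\max_{w^v}P_v(x,w^v)$, where $w^v$ is a private block of bits. The string of player~2 consists of these blocks and one further bit $y_v$ for each $v$. Set
\[
F_1=\sum_v x_v(2y_v-1),\qquad F_2=\sum_v y_vP_v(x,w^v).
\]
If $T_v(x)>0$, every best response of player~2 has $y_v=1$. If $T_v(x)<0$, every one has $y_v=0$. So in equilibrium
\begin{equation}\label{eq:test}
T_v(x)>0\implies x_v=1,\qquad T_v(x)<0\implies x_v=0.
\end{equation}

We use two kinds of tests. The first is an affine function of $x$. The second simulates a Boolean gate or a SAT gate. By the Cook--Levin theorem, there is a 3-CNF formula of polynomial size, with a variable $w_e$ for each input $e$ of the gate, that is satisfiable for given input values exactly when the gate outputs $1$. Take
\[
P_v=\tfrac12-\#\{\text{false clauses}\}-\sum_e(x_e+w_e-2x_ew_e).
\]
If all inputs $x_e$ are $0$ or $1$, then~\eqref{eq:test} makes $x_v$ the correct output. For both kinds, each term of $F_2$ involves at most one coordinate of $x$ and four bits.

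We now use the sampling method of~\cite{dgp,cdt}. Two coordinates of $x$ form a point $p=(p_1,p_2)$. For $j=1,\dots,8$, sample $j$ is the point $(2^d-1)p+(j/9,j/9)$. It is \emph{good} if neither of its coordinates is an integer. At least six samples are good. For each coordinate $\xi$ of each sample, introduce digits $\beta_{d-1},\dots,\beta_0$, where $\beta_t$ has the affine test $\xi-\sum_{t'>t}2^{t'}\beta_{t'}-2^t$. For a good sample these are the binary digits of $\lfloor\xi\rfloor$. Feed the digits of sample $j$ to a copy of the circuit, whose outputs $e_{j1},e_{j2}$ indicate colors $1$ and $2$. Let $n_i=\sum_je_{ji}$, and give $p_i$ the test $n_i-5/2$.

If $n_i>5/2$, then $p_i=1$. No good sample then has color $i$, so $n_i\le2$, a contradiction. If $n_1<5/2$, then $p_1=0$ and $n_1\ge6$, a contradiction. If $n_2<5/2$, then $p_2=0$ and $n_1+n_2\ge6$, again a contradiction. Hence $n_1=n_2=5/2$. Each of the colors $1$ and $2$ thus occurs on one or two good samples, and color $0$ occurs on the other good samples. The rounded-down samples lie in one unit square, which is a solution and can be computed from $p$.

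\textbf{Zero-sum games.} Finding the lexicographically largest satisfying assignment of a 3-CNF formula is $\FP^{\NP}$-complete~\cite{krentel}. The integer function
\[
f(w)=\sum_{t=1}^n2^{n-t}w_t-2^n\,\#\{\text{false clauses}\}
\]
is injective, and its maximizer $w^*$ is that assignment whenever one exists. Let $F_2=-F_1=(2n+1)f(w)-\sum_tx_t(2w_t-1)$. Then $w^*$ is strictly dominant for player~2, and the only best response to it is $x=w^*$.
\end{proof}

\section{Hardness of Noisy and Perfect Equilibria}

Our reductions make a player spell out a long string with her intentions, although the tree has only polynomially many paths. She is induced to aim away from the paths that continue, so that trembles carry her along them. The probability of this depends on what she intended.

A \emph{corridor} has $n$ steps. At step $t$, player~2 has a single view and the actions $0,1,\ast$. A \emph{lane} is a word $\ell$ over $\{0,1,\ast\}$ of length at most $n$. On lane $\ell$, play continues past step $t$ if $\ell_t$ is executed, and otherwise ends with payoff zero. Nonzero payoffs are placed only at the end of a lane. Chance secretly picks a lane uniformly from a list. All payoffs stated below are understood to be multiplied by the length of the list, so that the contributions of the lanes add up. The \emph{weight} of a lane at a record is the likelihood of that record on the lane.

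For a set $S$ of steps, the \emph{bundle} on $S$ consists of the $2^{|S|}$ lanes of length $n$ that have bits on $S$ and $\ast$ elsewhere. The \emph{main lanes} of a corridor form a list of bundles. A main lane may be preceded by a hidden move of player~1 and followed by one last move of player~2. Let $U\ge1$ bound the absolute payoffs on the main lanes. For each main lane $\ell$ and each step $t$ we add the \emph{guard lane} $\ell_1\cdots\ell_{t-1}\ast$. At its end, player~2 pays player~1 the amount $M_t=13U\cdot4^{n-t}$.

\begin{lem}\label{lem:guard}
Let $0<\eps\le1/2$ and $\theta\in[0,1]$.

(a) A best response never intends $\ast$ at a record of positive probability.

(b) All strategies that never intend $\ast$ pay the same expected amount on the guard lanes. Under each of them, the bundle on $S$ reaches its end with total weight $(\eps/2)^{n-|S|}(1-\eps/2)^{|S|}$.
\end{lem}
\begin{proof}
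(a) Fix such a record before step $t$, and let $A$ be the total weight of the main lanes. For each $t'\ge t$, the guard lanes of step $t'$ also have total weight $A$; in particular $A>0$. Intending $\ast$ yields from now on at most
\[
A\bigl(U-(1-\eps)M_t\bigr)\le A(U-M_t/2).
\]
Never intending $\ast$ again yields at least
\[
-A\Bigl(U+\frac\eps2\sum_{t'\ge t}M_{t'}\Bigr)\ge-A(U+M_t/3).
\]
The second bound is larger because $M_t>12U$.

(b) A step outside $S$ multiplies the total weight of the bundle by $\eps/2$. Before a step $t\in S$, the lanes with $\ell_t=0$ and those with $\ell_t=1$ have equal weight at every record. So that step multiplies the total by $(1-\eps/2)/2$, whichever bit is intended. The guard lanes of step $t$ are completed with $\eps/2$ times the main weight that survives $t-1$ steps, which is therefore independent of the strategy.
\end{proof}

We start with trembles that are never noticed.

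\begin{thm}\label{thm:never}
Let $\theta=0$, and fix a common rational rate $\eps\in(0,1/2)$. Then \NN{} is $\PPAD^{\NP}$-complete, and $\FP^{\NP}$-complete for zero-sum games. The same holds for \PF{} with $\theta=0$ and $\kappa=1$. Hardness holds with at most three actions per node.
\end{thm}
\begin{proof}
Membership is Theorem~\ref{thm:upper}. Given a string game, build a corridor with one bundle on $S_j$ for each term $j$. Before each lane of this bundle, player~1 sees only the index $v_j$ and plays a bit. Let $x_v$ be the probability that she intends $1$ on seeing $v$. The payoffs at the end are given by tables $\tilde f_{ij}$, indexed by her executed bit and the four bits of the lane.

There is no feedback, so a pure strategy of player~2 is a word. By Lemma~\ref{lem:guard} we may restrict to words $w\in\{0,1\}^n$ and ignore the guard lanes. As a table indexed by the intentions, the expected payoff from bundle $j$ is
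\[
(\eps/2)^{n-4}\,(B'\otimes B^{\otimes4})\,\tilde f_{ij},\qquad
B'=\begin{pmatrix}1-\eps&\eps\\ \eps&1-\eps\end{pmatrix},\quad
B=\begin{pmatrix}1-\eps&\eps/2\\ \eps/2&1-\eps\end{pmatrix}.
\]

For \NN{}, take $\tilde f_{ij}=(B'\otimes B^{\otimes4})^{-1}f_{ij}$. The restricted game is then a positive multiple of the string game. At a leaf where player~1 saw $v$ and executed $1$, we have $r_1(z)=\eps+(1-2\eps)x_v$. So we can read off a solution $x$.

For \PF{}, take $\tilde f_{ij}=f_{ij}$, which does not depend on $\eps$. As $\eps\to0$, both $B$ and $B'$ tend to the identity, so the rescaled restricted games converge to the string game. Along a convergent sequence of equilibria, pass to a subsequence on which the distributions over $w$ converge as well. The limit is an equilibrium of the string game, and its $x$ is read from $r_1$.

The construction preserves the zero-sum property, so Lemma~\ref{lem:string} gives both claims.
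\end{proof}

When trembles are sometimes noticed, the feedback acts as a sequence of coin tosses to which the player can adapt. We use these tosses as universal quantifiers.

\begin{thm}\label{thm:sometimes}
Fix rationals $\theta\in(0,1)$ and $\eps\in(0,1/2)$, common to all nodes. Then \NN{} is $\PSPACE$-complete. So is \PF{} with this $\theta$ and $\kappa=1$. Hardness holds for zero-sum games in which only one player moves.
\end{thm}
\begin{proof}
Membership is Theorem~\ref{thm:upper}. Let $\Phi$ be a quantified 3-CNF formula with $J$ clauses and $m$ universal variables. We may assume that each clause has three distinct variables and that each variable occurs in some clause.

\textbf{Steps.} Steps $1,2,3$ are auxiliary. They are followed, in quantifier order, by one step for each existential variable and two steps, labeled \emph{true} and \emph{false}, for each universal variable. By Lemma~\ref{lem:guard} we consider only intentions $a\in\{0,1\}$ and ignore the guard lanes. A step multiplies the weight of a lane by the following factor.
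\[
\begin{array}{l|ccc}
 & \ell_t=a & \ell_t=1-a & \ell_t=\ast\\\hline
\text{feedback }\bot & 1-\eps & (1-\theta)\eps/2 & (1-\theta)\eps/2\\
\text{feedback }1-a & 0 & \theta\eps/2 & 0\\
\text{feedback }\ast & 0 & 0 & \theta\eps/2
\end{array}
\]
Call a step \emph{silent} if its feedback is $\bot$. Put
\[
L=\frac{2(1-\eps)}{(1-\theta)\eps}\ge2,\qquad D=\frac1{L+1}\begin{pmatrix}L&1\\1&L\end{pmatrix}.
\]
Then $D$ is stochastic and $\|D^{-1}\|_\infty=(L+1)/(L-1)\le3$.

\textbf{Bundles.} There are three kinds:
\begin{itemize}
\item one \emph{prize} bundle on $\{1,2,3\}$;
\item a bundle on $\{1,2,t\}$ for each step $t>3$;
\item for each clause and each set $S$ that consists of one step of each of its three variables, a \emph{clause} bundle on $S$.
\end{itemize}
For a clause bundle, let $\varphi:\{0,1\}^S\to\{0,1\}$ indicate that the clause is false. Here an existential variable takes the value of its bit, and a universal variable takes the label of its step in $S$.

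\textbf{The last move.} All main lanes end in one common view. Its actions are \emph{pass}, \emph{claim}, and \emph{report $y$} for each variable $y$. Let $Q=1+27J$. The payoffs of player~2 are as follows, and are zero where not specified.
\begin{itemize}
\item Every action except \emph{pass} pays $Q$ on the prize lanes.
\item \emph{Report $y$} pays $-Q$ on the bundle on $\{1,2,t\}$, for each step $t$ of $y$.
\item \emph{Claim} pays according to the table $-27-(D^{-1})^{\otimes3}\varphi$ on each clause bundle.
\end{itemize}
Thus no payoff outside the prize lanes is positive. The last move also trembles, but its matrix of execution probabilities is strictly diagonally dominant. On each lane we apply the inverse of this matrix to the payoffs above, so that they become the expected payoffs of the intentions.

\textbf{The value of a record.} Fix a record of all $n$ steps, and let $W$ be the total weight of the prize lanes. The best last move earns between $0$ and $QW$. Suppose $W>0$. Then no auxiliary step has feedback $\ast$, and every other step has feedback $\bot$ or $\ast$.

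If an auxiliary step is not silent, all clause lanes have weight zero, and \emph{claim} earns $QW$.

Now suppose that the auxiliary steps are silent. A bundle on $S$ has weight zero unless all steps of $S$ are silent. If they are, its lane $\ell$ has weight $W\prod_{t\in S}D(a_t,\ell_t)$. Hence \emph{report $y$} earns $QW(1-s_y)$, where $s_y$ is the number of silent steps of $y$. Likewise \emph{claim} earns $QW$, minus $W(27+\varphi(a_S))$ for each clause bundle whose steps are all silent. There are three cases.
\begin{enumerate}
\item Some $s_y=0$. The value is $QW$.
\item All $s_y\ge1$ and some $s_y=2$. At least $J+1$ clause bundles count, so the value is $0$.
\item All $s_y=1$. Call such a record \emph{regular}. It defines an assignment, in which an existential variable takes its intention and a universal variable takes the label of its silent step. Exactly one bundle counts for each clause, and \emph{claim} earns $W(1-\#\{\text{false clauses}\})$. The value is $W$ if the assignment satisfies all clauses, and $0$ otherwise.
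\end{enumerate}

\textbf{The value of the corridor.} A pure strategy has exactly one consistent record with $W>0$ for each set of silent steps, and $W$ depends only on that set. So the records that are not regular contribute a constant $V_0$. There are $2^m$ regular records, one for each assignment of the universal variables. They all have the same $W=W_0$, and $W_0=\Theta(\eps^{n-3})$ as $\eps\to0$. Along a regular record, the player chooses each existential variable knowing exactly the earlier variables. Therefore the corridor is worth $V_0+2^mW_0$ if $\Phi$ is true, and at most $V_0+(2^m-1)W_0$ otherwise.

\textbf{Reading the answer.} Build a second corridor in the same way, with every $\varphi$ replaced by the constant $2^{-m-1}/J$. Use the same $U$ for both, so that the guard lanes cost the same. The same case analysis shows that the second corridor is worth $V_0+(2^m-\frac12)W_0$. At the root, player~2 chooses between the two corridors, which have different views. Since $\eps<1/2$, she intends the first exactly when $\Phi$ is true. The first corridor is then entered with probability $1-\eps$ rather than $\eps$, and this probability can be computed from $r_2$.

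\textbf{The limit.} As $\eps\to0$, both $D$ and the matrix of the last move tend to the identity. So the payoffs on the main lanes converge. For \PF{}, use their limits, and choose $U$ for these. The game no longer depends on $\eps$, and Lemma~\ref{lem:guard} applies to it at every rate. By part (b), the replacement changes the main-lane payoff of any strategy that avoids $\ast$ by $o(\eps^{n-3})=o(W_0)$. For all small $\eps$ the comparison between the corridors is thus unchanged. In the limit, the first corridor is entered with probability $1$ if $\Phi$ is true and $0$ otherwise.
\end{proof}

Finally, we keep Selten's first assumption and drop the second.

\begin{thm}\label{thm:rates}
Let $\theta=1$, and let every rate be one of two fixed distinct rationals $\eps,\eps'\in(0,1/2)$. Then \NN{} is $\PPAD^{\NP}$-complete, and $\FP^{\NP}$-complete for zero-sum games. The same holds for \PF{} with $\theta=1$ and $\kappa_v\in\{1,\kappa\}$, for any fixed positive rational $\kappa\ne1$. Hardness holds with two actions per node and with views equal to information sets.
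\end{thm}
\begin{proof}
Membership is Theorem~\ref{thm:upper}. Take a string game with $|F_2|\le U$, where $U\ge1$. Give player~2 further bits $w_{n+1},\dots,w_{2n}$, and put
\[
E(w)=2U-4U\sum_{t\le n}\mathbf 1[w_t=w_{n+t}],\qquad G_1=F_1-E,\qquad G_2=F_2+E.
\]
Call $w$ \emph{balanced} if $w_t\ne w_{n+t}$ for all $t\le n$. Then $G_2\ge U$ on balanced strings and $G_2\le-U$ on the others.

We use lanes of $2n$ steps with actions $0$ and $1$, and no guard lanes. Every lane continues only when $0$ is executed. So the views are information sets, and a pure strategy amounts to a string $w$ of intentions. A lane is specified by the set $S$ of steps at which its rate is $\eps'$ rather than $\eps$. It is completed with probability
\[
W(w)\prod_{t\in S}\rho(w_t),\qquad W(w)=\prod_t\eps^{w_t}(1-\eps)^{1-w_t},\quad \rho(0)=\frac{1-\eps'}{1-\eps},\quad\rho(1)=\frac{\eps'}{\eps}.
\]
Since $\rho(0)\ne\rho(1)$, every function of four bits is a unique linear combination of the $16$ products $\prod_{t\in S}\rho(w_t)$ over the subsets $S$ of those bits. Use these $16$ lanes for each term of $G_1,G_2$, with the coefficients as payoffs. Treat the move of player~1, which has rate $\eps$, as in Theorem~\ref{thm:never}. The expected payoffs are then $W(w)G_i(x,w)$. Unbalanced strings are strictly dominated, and $W(w)=(\eps(1-\eps))^n$ on balanced ones. So every equilibrium solves the string game.

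For \PF{} we have $\eps'=\kappa\eps$ and $\rho\to(1,\kappa)$. Use the payoffs computed from these limiting values. The expected payoffs divided by $W(w)$ converge uniformly to $G_i$. For small $\eps$ only balanced strings are played, and we pass to the limit as in Theorem~\ref{thm:never}. Lemma~\ref{lem:string} completes the proof.
\end{proof}

\begin{rem}
In the zero-sum instances of \PF{} in Theorems~\ref{thm:never}--\ref{thm:rates}, the answer is read from opening moves that have probability $0$ or $1$. Hardness therefore persists if those probabilities are required only up to an error below $1/2$.
\end{rem}

\section{Computation of Approximate Equilibria}

The reductions above rely on payoff differences that are exponentially small compared with the largest payoff. We now show that this is unavoidable. The idea is to read the trembles backward: once the executed path is fixed, the likelihoods of the records form a probability distribution, so few of them can be large.

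\begin{lem}\label{lem:count}
For every node $y$, player $i$ and pure strategy $s$,
\[
\sum_\sigma\lambda_i(y,\sigma)=1\qquad\text{and}\qquad\sum_{\sigma\text{ consistent with }s}\sqrt{\lambda_i(y,\sigma)}\le1.
\]
\end{lem}
\begin{proof}
For a fixed executed action $b$, we have $\sum_{a,o}K_v(b,o\mid a)=(1-\eps_v)+(k-1)\eps_v/(k-1)=1$. Multiplying along the path gives the first claim.

For fixed $a$ and $b$, we have $\sum_o\sqrt{K_v(b,o\mid a)}\le1$. This is clear if $a=b$. Otherwise the sum is at most $\sqrt{\eps_v}\,(\sqrt{\theta_v}+\sqrt{1-\theta_v})\le\sqrt{2\eps_v}\le1$. Under $s$, each intention is determined by the preceding record, so induction along the path gives the second claim.
\end{proof}

\begin{thm}\label{thm:fptas}
Let the payoffs lie in $[-1,1]$, let $\eps_v\in[0,1/2]$ and $\theta_v\in[0,1]$ be arbitrary, and let $\delta\in(0,1)$. In time polynomial in the input size and $1/\delta$, one can construct a game of perfect recall without trembles whose Nash equilibria are $\delta$-Nash equilibria of the noisy game. Consequently, finding a $\delta$-Nash equilibrium reduces to a $\PPAD$ problem when $1/\delta$ is given in unary, and takes time polynomial in the input size and $1/\delta$ in zero-sum games.
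\end{thm}
\begin{proof}
Let $\tau=(\delta/(4N))^2$, and call $\sigma$ \emph{heavy} at $y$ if $\lambda_i(y,\sigma)\ge\tau$. By Lemma~\ref{lem:count}, each player has at most $1/\tau$ heavy records at each node. Likelihoods do not increase along a path, so the heavy records can be listed from the root down.

Let $\tilde r_i^s(z)$ be the part of $r_i^s(z)$ that comes from heavy records. Every other record satisfies $\lambda_i\le\sqrt\tau\sqrt{\lambda_i}$, so Lemma~\ref{lem:count} gives
\[
0\le r_i^s(z)-\tilde r_i^s(z)\le\sqrt\tau.
\]
Replacing $r$ by $\tilde r$ therefore changes the payoffs of each pure profile, and hence of each mixed profile, by at most $2N\sqrt\tau=\delta/2$.

The modified payoffs are those of the following game $\tilde\Gamma$. Chance picks uniformly one of the $T\le N/\tau^2$ triples $(z,\sigma_1,\sigma_2)$ with both records heavy at $z$. Player~1 and then player~2 go through their records. Each time, the player sees only the preceding part of the record and the current view. If she departs from the recorded intention, the game ends with payoff zero. If neither departs, player $i$ receives
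\[
T\,c(z)\,\lambda_1(z,\sigma_1)\,\lambda_2(z,\sigma_2)\,u_i(z).
\]
The game $\tilde\Gamma$ has perfect recall and polynomial size, and it is zero-sum if $\Gamma$ is. Its strategies are the restrictions of the strategies of the noisy game. Extend an equilibrium of $\tilde\Gamma$ arbitrarily to the other records. No deviation then gains more than $\delta$ in the noisy game. The last statement follows by solving $\tilde\Gamma$ in sequence form~\cite{kms}.
\end{proof}

Algorithm~\ref{alg:main} collects these steps.

\begin{algorithm}[h]
\caption{}\label{alg:main}
\begin{algorithmic}
\Procedure{Approximate-Noisy-Nash}{$\Gamma,(\eps_v),(\theta_v),\delta$}
\State 1. From the root down, list the records of likelihood at least $(\delta/(4N))^2$ at each node.
\State 2. Build the game $\tilde\Gamma$ of Theorem~\ref{thm:fptas}.
\State 3. Find a Nash equilibrium of $\tilde\Gamma$, by linear programming if $\Gamma$ is zero-sum.
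\State 4. \Return its behavioral strategies, with an arbitrary intention at all other records.
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{rem}
Under the Exponential Time Hypothesis, the value cannot be approximated in time $\mathrm{poly}(|\Gamma|)\,(1/\delta)^{o(1)}$, even for fixed $\eps\in(0,1/2)$ and $\theta=0$. To see this, apply the construction of Theorem~\ref{thm:never} to the string game in which $F_2=-F_1$ counts the satisfied clauses of a 3-CNF formula on $n$ variables. After scaling the payoffs into $[-1,1]$, each clause is worth $2^{-O(n)}$. The cost of the guard lanes is known from Lemma~\ref{lem:guard}. Such an algorithm would therefore decide satisfiability in time $2^{o(n)}$.
\end{rem}

\section{Conclusion and Future Work}

The tractability of Selten's perturbation depends on what a player learns from her own trembles. When they are never noticed, or when their rate depends on the hidden node, exact and perfect equilibria cost precisely one $\NP$ oracle more than Nash equilibria. When they are noticed only some of the time, the problems are $\PSPACE$-complete. In all these cases, approximate equilibria of the noisy game at inverse-polynomial accuracy are no harder than Nash equilibria of ordinary game trees.

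Two questions remain open. Theorem~\ref{thm:fptas} uses the assumption that a tremble is spread uniformly over the unintended actions, and we do not know exactly which biased kinds of noise admit an approximation scheme. Also, the reduction in Theorem~\ref{thm:sometimes} ends with a move that has many actions, and we do not know whether binary moves suffice.

\end{document}
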